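# The Worst-Case Cost of Skipping Subproblems in a Bundle Method that Deletes Inactive Cuts

Claude

*Autonomous unpublished manuscript*

Research Report, January 2027

**Abstract**

The bundle method of de Oliveira and Eckstein minimizes a sum of $m$ convex functions, and may abandon a trial point before solving all $m$ subproblems there. We study what this can cost when cuts are deleted after more than $\tau$ unused iterations. We take exact oracles, subproblems with one binary variable, and $\varepsilon m\le\tau\le(1-\varepsilon)m$ for a fixed $\varepsilon>0$.

With a constant stepsize and complete evaluation, the number of consecutive null steps is polynomial in $m$. If up to $s$ subproblems may be skipped per trial point, its worst case over instances and selection rules is $(2m/s)^{\Theta(s)}$, for all $s$ above a constant. Solving subproblems in fixed order, cyclically, or by largest model error can take $2^{\Omega(m)}$ null steps, and random order can take $2^{\Omega(\sqrt{m\log m})}$. The worst case is superpolynomial for every rule that solves one subproblem at a time, does not inspect the stored cuts, and carries $o(m/\log^2m)$ bits between iterations.

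## 1 Introduction

### 1.1 Motivation

Let $K\subseteq\mathbb R^\nu$ be a closed convex cone with polar $K^*$. Relaxing the coupling constraint of

$$\max\Big\{\sum_{i=1}^m c^i(p^i)\ :\ p^i\in P^i,\ \ \sum_{i=1}^m g^i(p^i)\in K\Big\}\tag{1}$$

gives the dual problem

$$\min_{x\in K^*} f(x):=\sum_{i=1}^m f^i(x),\qquad f^i(x):=\max_{p\in P^i}\big\{c^i(p)-\langle x,g^i(p)\rangle\big\}.\tag{2}$$

The proximal bundle method of de Oliveira and Eckstein [5] economizes on (2) in two ways. It stops solving subproblems at a trial point once that point is known to fail the descent test, and it allows inactive cuts to be deleted. The authors prove convergence for every order of solving the subproblems. They expect abandonment to improve performance, and they leave the choice of order to experiment.

Abandonment saves at most a factor $m$ in one iteration. We ask how many extra iterations it can cause, and how much a better order can help.

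We study the simplest nontrivial case, $P^i=\{0,1\}$. If cuts survive for $m/2$ unused iterations and the stepsize is constant, complete evaluation takes only $O(m^2)$ consecutive null steps. We show that abandonment makes this number exponential under several natural orders, even if cuts survive for $0.99m$ unused iterations.

### 1.2 Algorithm features and related literature

Partial evaluation of sums also appears in [9, 19, 18, 2]. Deletion by age is a common practical device; [16] is a recent example from column generation. General efficiency estimates for proximal bundle methods [13, 6] and oracle lower bounds for finite sums [20] depend on Lipschitz constants, distances and accuracy. Our bounds depend only on $m$, on $\tau$ and on how subproblems are selected.

The closest lower bounds concern methods that insert one constraint or point at a time. They start with Klee and Minty [14], and include results for a cyclic pivot rule [1], for randomized pivot rules [11], and for Wolfe's method [4]. Disser and Mosis [8] show that Wolfe's method is exponential under its greedy, least-index and round-robin rules, among others, and superpolynomial under random rules. Whole classes of pivot rules with restricted information are treated in [7].

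Those methods do not keep inactive constraints in the problem they solve, so they correspond to $\tau=0$. In our runs, nearly all the constraints may be present in the master problem at once.

We borrow several ideas. Counters whose high digits are held back by repeatedly erasing their progress come from [10, 11]. The exponent $\sqrt{m\log m}$ also occurs for Random-Edge on abstract cubes [12]. We neutralize the proximal term by exact regularization [15]. Our upper bounds adapt the familiar fact that the solution of a relaxation is determined by the constraints it violates [3, 17].

### 1.3 Contributions

All results assume exact oracles and $P^i=\{0,1\}$. The lower bounds hold for every $\tau\le(1-\varepsilon)m$, which includes the active-cut rule (21) of [5], and for all stepsizes allowed in [5]. Implied constants depend only on $\varepsilon$.

- **The price of skipping $s$ subproblems.** For $\varepsilon m\le\tau\le(1-\varepsilon)m$, a constant stepsize and $s$ above a constant, the worst-case number of consecutive null steps is $(2m/s)^{\Theta(s)}$. It is $2^{\Theta(s+\log m)}$ if only a fixed set of $s$ subproblems may be skipped (Corollary 3.7).
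- **Natural orders.** Fixed order, cyclic order and an idealized greedy order can take $2^{\Omega(m)}$ null steps. Random order can take $2^{\Omega(\sqrt{m\log m})}$ with high probability (Theorem 3.8). The range of $\tau$ for the exponential bounds is sharp: if $\tau=m-o(m)$, every rule takes $2^{o(m)}$ consecutive null steps at a constant stepsize.
- **All orders with limited state.** Consider any rule, possibly randomized, that solves one subproblem at a time, does not inspect the stored cuts, and carries $S$ bits between iterations, where $1\le S\le m/\ln m$. On some instance it takes $\exp\Omega(\min\{\sqrt{m/S},(m/\log m)^{1/3}\})$ null steps (Theorem 3.9).

The instances have $K^*=\mathbb R^\nu_+$ with $\nu\le m+1$. Their coefficients are very large but have polynomial encoding length.

## 2 Preliminary results

An instance is *binary* if $P^i=\{0,1\}$ for all $i$. Each $f^i$ is then the maximum of two affine *pieces*. The oracle returns a piece attaining the maximum, choosing $p=0$ in a tie. A stored piece is a *cut*. We write $a_+=\max\{a,0\}$.

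### 2.1 The method and its selection rules

We recall Algorithms 1 and 2 of [5] for exact oracles, in which case their noise attenuation step never occurs. Our $x_k$ is called $x_{k+1}$ there.

Iteration 0 solves all subproblems at an initial center $\hat x$. At iteration $k\ge1$, let $\check f^i_k$ be the maximum of the cuts stored for $f^i$. For a stepsize $t_k\ge t_{\min}>0$, the *master problem* gives

$$x_k=\arg\min_{x\in K^*}\ \sum_{i=1}^m\check f_k^i(x)+\frac{1}{2t_k}\|x-\hat x\|^2 .\tag{3}$$

The predicted decrease and the model errors are

$$\delta_k=f(\hat x)-\sum_i\check f^i_k(x_k)\ge0,\qquad e^i_k=f^i(x_k)-\check f^i_k(x_k)\ge0.$$

The method can stop only if $\phi_k:=\delta_k+\langle\hat x-x_k,x_k\rangle/t_k$ is at most a given tolerance.

If it does not stop, a *selection rule* chooses batches of subproblems to solve at $x_k$. Let $L_k$ be the set solved so far. As soon as

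$$\sum_{i\in L_k}e_k^i>(1-\kappa)\delta_k,\tag{4}$$

where $\kappa\in(0,1)$ is fixed, the remaining subproblems are *skipped* and the iteration is a *null step*. If (4) fails with all subproblems solved, the center moves to $x_k$.

A cut is *used* at iteration $k$ if an oracle returns it then, or if it is stored and attains $\check f_k^i(x_k)$. As in [5], cuts used at iteration $k$ must be present at iteration $k+1$. The method has

- *memory at least $\tau$* if a cut used at iteration $k$ is present at iterations $k+1,\dots,k+\tau+1$;
- *memory at most $\tau$* if each cut present at iteration $k$ was used in one of the iterations $k-\tau-1,\dots,k-1$.

It has *memory $\tau$* if both hold.

A selection rule is *serial* if its batches are singletons. We consider four serial rules:

- *Fixed order* scans $1,2,\dots,m$ in every iteration.
- *Cyclic order* resumes after the last subproblem solved.
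- *Greedy order* is told the errors $e_k^i$ for free and takes the largest first.
- *Random order* draws an independent uniform permutation in every iteration.

### 2.2 Upper bounds

Let $I_k=\{i:e_k^i>0\}$ and $C_k=I_k\cap L_k$. In a binary instance, exactly one piece of $f^i$ is stored for each $i\in I_k$. The *signature* of iteration $k$ consists of $I_k$ and these stored pieces. The number of possible signatures with $|I_k|\le r$ is at most

$$\Phi(r):=\sum_{0\le j\le r}\binom mj2^j,\qquad\text{and}\qquad \Phi(r)\le(2em/r)^r\quad\text{for }0<r\le m.$$

**Lemma 2.1.** *In a string of consecutive null steps with constant stepsize on a binary instance, each $C_k$ is nonempty and all signatures are distinct.*

*Proof.* The first claim follows from (4).

Let $v_k$ be the optimal value of (3). Removing the cuts that are inactive at $x_k$ leaves $x_k$ as the unique minimizer. The next model contains all the active cuts, and it is strictly larger at $x_k$ because $C_k\neq\emptyset$. Hence $v_{k+1}>v_k$.

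Now replace $\check f^i_k$ by $f^i$ in (3) for every $i\notin I_k$. The objective does not decrease anywhere and is unchanged at $x_k$, so its minimum is still $v_k$. The new problem depends only on the signature. Equal signatures would therefore give equal values. □

**Proposition 2.2.** *Consider $N$ consecutive null steps with constant stepsize on a binary instance, with memory at least $\tau$.*

*(a) If among any $\tau+2$ consecutive steps at least $\rho\ge1$ skip at most $s$ subproblems, then $N<(\tau+2)\,\Phi(s+m/\rho)$.*

*(b) If all skipped subproblems lie in one set of size $s$, then $N<(\tau+2)\,3^s\,\Phi(m/(\tau+2))$.*

*(c) If $\tau<m$, then $N\le\tau+\Phi(m-\tau-1)$ for every selection rule.*

*Proof.* If $i\in C_k$, both pieces of $f^i$ are used at iteration $k$. Hence $i\notin I_{k+1}\cup\dots\cup I_{k+\tau+1}$, and any $\tau+2$ consecutive sets $C_k$ are pairwise disjoint.

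For (a), split the string into blocks of $\tau+2$ steps. Each complete block contains a step that skips at most $s$ subproblems and has $|C_k|\le m/\rho$. At that step $1\le|I_k|\le s+m/\rho$. By Lemma 2.1 there are at most $\Phi(s+m/\rho)-1$ complete blocks.

For (b), each complete block contains a step at which $I_k$ has at most $m/(\tau+2)$ elements outside the given set. Inside that set the signature has at most $3^s$ possibilities, and we conclude as in (a).

For (c), each step after the first $\tau+1$ has $I_k$ disjoint from $\tau+1$ disjoint nonempty sets. Thus $1\le|I_k|\le m-\tau-1$, and there are at most $\Phi(m-\tau-1)-1$ such steps. □

For complete evaluation and $\tau=\lfloor m/2\rfloor$, part (a) gives $N<(\tau+2)(2m+1)$. For $\tau=m-1$, part (c) gives $N\le m$ under every rule.

## 3 Hard instances for partial evaluation

We build a system of linear inequalities that executes a recursive program. The current instruction appears as a large violation, which triggers abandonment. Each unfinished call appears as a small violation, which does not. The program contains delays long enough for old cuts to be deleted, so its inequalities can be reused.

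The construction has integer parameters $n,Q\ge1$ and $B,h,D\ge2$.

### 3.1 A recursive program

A *routine* is a list of *gates*, and a gate may *call* another routine.

| Routine | Gates | Calls |
|---|---|---|
| $\mathsf R_\ell$, $1\le \ell\le n$ | $\mathsf a_{\ell1},\mathsf b_{\ell1},\dots,\mathsf a_{\ell B},\mathsf b_{\ell B},\mathsf o_\ell$ | $\mathsf a_{\ell i}$ calls $\mathsf R_{\ell-1}$, $\mathsf b_{\ell i}$ calls $\mathsf V$, $\mathsf o_\ell$ calls $\mathsf U$ |
| $\mathsf U=\mathsf R_0$ | $\mathsf u_1,\dots,\mathsf u_h$ | $\mathsf u_i$ calls $\mathsf D_i$ |
| $\mathsf V$ | $\mathsf v_1,\dots,\mathsf v_h$ | $\mathsf v_i$ calls $\mathsf D_i$ |
| $\mathsf D_i$, $1\le i\le h$ | $\mathsf d_i$ | none |

The $\mathsf d_i$ are *delay gates*, and all others are *control gates*. The *gate order* lists the gates of $\mathsf R_n,\dots,\mathsf R_1,\mathsf U,\mathsf V,\mathsf D_1,\dots,\mathsf D_h$, so each gate precedes the routine it calls.

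To execute a routine, take its gates in turn. For each gate, first execute the routine it calls, if any, and then spend one *stage* in which that gate is *current*. The program is one execution of $\mathsf R_n$. A *delay stage* is a stage whose current gate is a delay gate.

At a given stage, each of the other gates is in one of three states:

- It is *waiting* if its call is in progress.
- It is *set* if it precedes a waiting or current gate in its own routine, or if it belongs to the routine called by the current gate.
- Otherwise it is *off*.

Give each gate $G$ a *bit* $z_G$, equal to 1 when $G$ is set and 0 otherwise. Define affine functions of the bits, recursively in gate order, by

$$E_{\mathsf R_n}=1,\qquad E_{\mathsf S}=\sum_{G\text{ calls }\mathsf S}(E_G-z_G)\quad\text{for routines }\mathsf S\ne\mathsf R_n.$$

Here $E_G=E_{\mathsf S}$ if $G$ is the first gate of $\mathsf S$, and otherwise $E_G$ is the bit of the preceding gate in its routine. Thus $E_G$ involves only bits that precede $z_G$.

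For a control gate $G$, let $T_G$ be the bit of the last gate of the routine it calls. Finally, let $\psi=E_{\mathsf V}$.

**Lemma 3.1.**

*(a) At each stage, $E_G=0$ if $G$ is off and $E_G=1$ otherwise. A control gate has $T_G=0$ when waiting and $T_G=1$ when current. At most $n+1$ control gates are waiting or current, and the waiting gates precede the current gate in gate order.*

*(b) The stages split into consecutive* phases*, on which $\psi$ is alternately 0 and 1. Each phase has at most $2h+2$ stages and begins with an execution of $\mathsf U$ or $\mathsf V$. Gates waiting at the end of the previous phase remain waiting throughout that execution. There are at least $B^n$ phases, and fewer than $2^{n+2}$ if $B=2$.*

*(c) Each gate moves cyclically through the states off, waiting (control gates only), current and set. After turning off, it stays off until $h-1$ delay stages have been completed or the program ends.*

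*Proof.* (a) The waiting and current gates form the call stack, which is a path in the acyclic call graph. Each routine therefore has at most one caller on the stack. Call a routine *open* if it has such a caller or is $\mathsf R_n$.

The first gate of a routine is not off exactly when the routine is open. Any other gate is not off exactly when its predecessor is set. Induction in gate order now shows that $E_{\mathsf S}$ indicates whether $\mathsf S$ is open, and gives the claim about $E_G$. The other claims follow from the description of the stack.

(b) The sequence of current gates satisfies

$$\mathsf R_\ell=(\mathsf R_{\ell-1}\,\mathsf a\,\mathsf V\,\mathsf b)^B\,\mathsf U\,\mathsf o .$$

By induction, it consists of blocks $\mathsf{Ua}$ or $\mathsf{Uoa}$ alternating with blocks $\mathsf{Vb}$, followed by a final block $\mathsf{Uo}$. These blocks are the phases, and $\mathsf V$ is open exactly in the blocks $\mathsf{Vb}$.

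Every phase but the last ends with a gate that is not last in its routine. The gates then waiting continue to wait during the next gate's call.

The number $v_\ell$ of executions of $\mathsf V$ within $\mathsf R_\ell$ satisfies $v_0=0$ and $v_\ell=B(v_{\ell-1}+1)$. There are $2v_n+1$ phases, which gives both estimates.

(c) A current gate is set at the next stage, and stays set until its routine closes. It suffices to show that a routine then stays closed for $h-1$ delay stages.

The delay gates become current in cyclic order, which settles $\mathsf D_i$. Executions of $\mathsf U$ and $\mathsf V$ alternate, and each of these routines is closed while the other is executed. For $1\le\ell<n$, each call of $\mathsf R_\ell$ is followed by a call of $\mathsf V$ from $\mathsf R_{\ell+1}$, during which $\mathsf R_\ell$ is closed. □

### 3.2 Encoding the program by inequalities

We now treat the bits as real variables. The vector $x\in\mathbb R_+^\nu$ lists a variable $\zeta$, then the bits in gate order, and then auxiliary variables $y$. Each gate has its own auxiliary variables, ordered by increasing index $j$.

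Each gate contributes inequalities $\sigma(x)\ge0$. We suppress the subscript $G$ and put

$$\eta=\frac1{32Q(n+1)} .$$

**Delay gates.** The auxiliary variables are $y_1,\dots,y_{D-1}$. With $y_0:=E$ and $y_D:=z$, let

$$\sigma_j=\zeta+y_j-1+2\sum_{i\in\operatorname{pre}(j)}(1-y_i),\qquad j=1,\dots,D.\tag{5}$$

We use two versions. A *chain* has $\operatorname{pre}(j)=\{j-1\}$. A *fan* has $\operatorname{pre}(j)=\{0\}$ for $j<D$ and $\operatorname{pre}(D)=\{1,\dots,D-1\}$. In both, $\sigma_D$ is the *closing* inequality.

**Control gates.** There are two *tracks* $r\in\{0,1\}$, with variables $y_{r,1},\dots,y_{r,Q}$. Put

$$\theta:=T+z,\qquad y_{1,0}:=4Q\eta\,\psi,\qquad y_{0,0}:=4Q\eta\,(1-\psi),$$

and let

$$\sigma_{r,j}=\zeta+y_{r,j}-y_{r,j-1}-\theta+\eta+2(1-E),\qquad j=1,\dots,Q,\tag{6}$$

$$\sigma_*=\zeta+z+1-\frac{y_{0,Q}+y_{1,Q}-2Q\theta}{Q\eta}.\tag{7}$$

Here $\sigma_*$ is the closing inequality. At a given stage, track $r=\psi$ is *live*.

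A *configuration* is a stage together with a set $A$ of *held* inequalities, subject to the following conditions.

- All inequalities of set gates are held, and none of off gates.
- A waiting gate holds only a proper, possibly empty, initial segment of its live track.
- The current gate does not hold its closing inequality. If it is a delay gate and holds $\sigma_j$, it also holds $\sigma_i$ for every $i\in\operatorname{pre}(j)\setminus\{0\}$.

The *point* $\bar x$ of a configuration has $\zeta=0$ and the bits of the stage. Each auxiliary variable corresponds to the nonclosing inequality with the same index. In order of increasing $j$, give the variable the value that makes this inequality tight if it is held, and the value 0 otherwise.

**Lemma 3.2.** *We have $\bar x\in[0,3Q]^\nu$, and the inequalities tight at $\bar x$ are exactly the held ones. The violated inequalities are of two kinds.*

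*(i)* Major violations *belong to the current gate. There is at least one, and each exceeds $1/2$. For a chain, the only one is the first inequality not held. For a fan or a control gate, they are all the nonclosing inequalities not held, or the closing inequality if none of those remains.*

*(ii)* Minor violations *belong to the waiting gates. Each waiting gate has exactly one, namely the first inequality not held on its live track. Their total is at most $1/8$.*

*Proof.* Consider a delay gate. If it is off, all $y_j$ vanish and every $\sigma_j\ge1$. If it is set, all $y_j$ equal 1 and every $\sigma_j=0$. If it is current, then $y_0=1$, and for $j\ge1$ the value $y_j$ is 1 or 0 according to whether $\sigma_j$ is held. An inequality not held has $\sigma_j=-1$ if $y_i=1$ for all $i\in\operatorname{pre}(j)$, and $\sigma_j\ge1$ otherwise.

Next consider a control gate. If it is off, its auxiliary variables vanish and $\theta\in\{0,1\}$. Hence $\sigma_{r,j}\ge1-4Q\eta>0$ and $\sigma_*\ge1$.

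In the other states $E=1$. The quantity $y_{r,j-1}+\theta-\eta$ then equals $y_{r,j}$ if $\sigma_{r,j}$ is held, and equals $-\sigma_{r,j}$ if it is not. When both tracks are completely held, we get $y_{0,Q}+y_{1,Q}=2Q\theta+2Q\eta$, and so $\sigma_*=z-1$.

- *Set gate.* Here $\theta\in\{1,2\}$. All auxiliary variables lie in $(0,3Q]$, and all inequalities are tight.
- *Current gate.* Here $\theta=1$. Each track inequality not held is violated by at least $1-\eta$. If there is one, its track ends with a value at most $Q-1$, and the other track ends with a value at most $Q+4Q\eta$. Thus $\sigma_*>1$. If there is none, then $\sigma_*=-1$.
- *Waiting gate.* Here $\theta=0$. Along the held segment $y_{\psi,j}=(4Q-j)\eta$. The next inequality is violated by an amount in $(0,4Q\eta)$. All other track inequalities not held have value $\eta$, and $\sigma_*=1$.

The minor violations total at most $4Q\eta(n+1)=1/8$. □

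### 3.3 The instance and its master problems

**Lemma 3.3.** *There are $\Gamma\ge1$ and a positive vector $q\in\mathbb R^\nu$ such that, for every configuration, every $w\ge2\Gamma\|q\|_1$ and every $x\ge0$,*

$$\langle q,x\rangle+w\sum_{\sigma\in A}(-\sigma(x))_+\ \ge\ \langle q,\bar x\rangle+\tfrac12\|x-\bar x\| .\tag{8}$$

*Proof.* Suppose $\bar x_v>0$. We claim that some nonnegative combination of held inequalities has coefficient 1 on $x_v$ and coefficient 0 on all later variables.

For an auxiliary variable, take its own inequality. For a bit, the gate is set, so all its inequalities are held. Up to multiples of $\zeta$, we have

$$\begin{aligned}
\textstyle\sum_{j=1}^D2^{D-j}\sigma_j&=z-1+2^D(1-E)&&\text{for a chain},\\
\textstyle\sigma_D+2\sum_{j<D}\sigma_j&=z-1+4(D-1)(1-E)&&\text{for a fan},\\
\textstyle\sigma_*+\frac1{Q\eta}\sum_{r,j}\sigma_{r,j}&=z-1+\tfrac4\eta(1-E)&&\text{for a control gate}.
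\end{aligned}$$

In the last line both $\theta$ and $\psi$ cancel. Since $E$ involves only earlier bits, the claim follows.

Let $\Gamma\ge1$ bound the absolute values of all multipliers and coefficients in these combinations. Put $d=x-\bar x$ and $\Pi=\sum_{\sigma\in A}(-\sigma(x))_+$. Each combination vanishes at $\bar x$, so

$$d_v\ge-\Gamma\Big(\Pi+\sum_{u<v}|d_u|\Big).$$

This also holds when $\bar x_v=0$, because then $d_v\ge0$. Consequently,

$$d_v\ge|d_v|-2\Gamma\Big(\Pi+\sum_{u<v}|d_u|\Big)\qquad\text{for all }v.$$

Take $q_v=(4\Gamma+1)^{\nu-v}$, so that $2\Gamma\sum_{v>u}q_v\le q_u/2$. Multiplying by $q_v$ and summing gives

$$\langle q,d\rangle\ge\tfrac12\sum_vq_v|d_v|-2\Gamma\|q\|_1\Pi,$$

which implies (8). □

Pad the system with *dummy* inequalities $\sigma\equiv1$ until it has $m$ members. Number them $\sigma^1,\dots,\sigma^m$ in an order to be chosen later. Put

$$w=(2\Gamma+12Q)\|q\|_1,\qquad \xi=\frac{w}{2(1-\kappa)q_1},\qquad\hat x=(\xi,0,\dots,0),$$

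and define

$$f^i(x)=\lambda\Big(\frac{\langle q,x\rangle}{m}+w\,(-\sigma^i(x))_+\Big),\qquad K^*=\mathbb R^\nu_+,\tag{9}$$

where $\lambda>0$ is a scale factor. This is the dual of the binary instance of (1) with

$$K=\mathbb R^\nu_-,\qquad c^i(p)=-\lambda w\,\sigma^i(0)\,p,\qquad g^i(p)=\lambda\big(w\,p\,\nabla\sigma^i-q/m\big).$$

We call the piece for $p=0$ the *base piece*, and the piece for $p=1$ the *penalty piece*.

The configuration with the first stage and $A=\emptyset$ has point 0. By the proof of Lemma 3.2, every $\sigma^i(0)\ge-1$. Since $\xi>1$, all inequalities are strict at $\hat x$. Thus iteration 0 stores only the base pieces, and $(1-\kappa)f(\hat x)=\lambda w/2$.

**Lemma 3.4.** *The following holds for all sufficiently large $\lambda$. Suppose that at iteration $k$ the center is $\hat x$ and all base pieces are stored. Suppose also that, for some configuration, the penalty piece is stored for every held inequality and for no violated one.*

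*Then $x_k=\bar x$ for every $t_k\ge t_{\min}$, and the method does not stop. The iteration is a null step, ending with the first batch that contains a major violation.*

*Proof.* The model has value $\lambda\langle q,\bar x\rangle$ at $\bar x$. By (8), its value at any $x\ge0$ is larger by at least $\frac\lambda2\|x-\bar x\|$. In passing from $\bar x$ to $x$, the proximal term decreases by at most $\|\bar x-\hat x\|\,\|x-\bar x\|/t_{\min}$. Hence $x_k=\bar x$ if $\lambda\ge2(\xi+3Q\nu)/t_{\min}$.

Next,

$$0\le\lambda\langle q,\bar x\rangle\le3Q\lambda\|q\|_1\le f(\hat x)/2,$$

and therefore

$$\lambda w/4\le(1-\kappa)\delta_k\le\lambda w/2 .$$

The errors are $e^i_k=\lambda w(-\sigma^i(\bar x))_+$. By Lemma 3.2, condition (4) holds exactly when $L_k$ contains a major violation.

Finally, $\langle\hat x,\bar x\rangle=0$, so $\phi_k\ge\lambda w/4-9Q^2\nu/t_{\min}$. This exceeds the stopping tolerance for large $\lambda$. □

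We fix such a $\lambda$ from now on.

**Remark 1.** Each gate has as many variables as inequalities, so $\nu\le m+1$. For fixed rational algorithm parameters, all the data can be chosen with encoding length polynomial in $m$.

The center is also far from optimal. Declare all gates of $\mathsf R_n$ set and all others off. The corresponding cases in the proof of Lemma 3.2 give a point of $[0,3Q]^\nu$ satisfying every inequality. Hence $0\le\min_{K^*} f\le f(\hat x)/2$.

### 3.4 The run of the method

Start from the first stage with $A_1=\emptyset$. Given a configuration at iteration $k$, let $A_k^+$ consist of $A_k$ and the violated inequalities whose subproblems are solved in that iteration. If these include the minor violation of a waiting gate, we count one *catch* for that gate.

If $A_k^+$ contains the entire live track of a waiting gate, we declare a *breakdown* and stop following the run. Otherwise:

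- If $A_k^+$ does not contain the closing inequality of the current gate, keep the stage and put $A_{k+1}=A_k^+$.
- If it does, pass to the next stage. Obtain $A_{k+1}$ from $A_k^+$ by removing the inequalities of gates that turn off. If a new phase begins, also remove those of the waiting gates.

By Lemmas 3.1 and 3.2, the result is again a configuration.

**Proposition 3.5.** *Suppose the method has memory at most $\tau$ and $(h-1)D\ge\tau+1$. Suppose also that the delay gates are chains or that the selection rule is serial. Then, until the program ends or a breakdown occurs, iteration $k$ is a null step at the point of the $k$th configuration.*

*A breakdown requires $Q$ catches for one gate within one phase. Without a breakdown there are at least $hD\,B^n$ consecutive null steps.*

*Proof.* We verify the hypotheses of Lemma 3.4 by induction on $k$. They hold for $k=1$.

Assume they hold at all iterations before $k$. At each of these, every base piece is active, so the base pieces remain stored. The penalty pieces used at iteration $k'<k$ are exactly those of $A_{k'}^+$. Since $A_k\subseteq A_{k-1}^+$, the penalty pieces of all held inequalities are stored at iteration $k$.

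Each completed delay stage has lasted exactly $D$ iterations. Indeed, its gate starts with nothing held and gains exactly one inequality per iteration. For a chain, this is because there is only one major violation. For a serial rule, it is because the first major violation found ends the iteration.

Now suppose that an inequality $\sigma$ is violated in the $k$th configuration and that its penalty piece is stored. Then $\sigma\in A^+_{k'}$ for some $k'$ with $k-\tau-1\le k'<k$. Since $\sigma\notin A_k$, it was removed after some iteration $k''$ with $k'\le k''<k$. There are two possible reasons.

- Its gate turned off. By Lemma 3.1(c), the gate stays off for the next $(h-1)D$ iterations.
- A new phase began while its gate was waiting. By Lemma 3.1(b), the gate keeps waiting for the next $hD$ iterations, and the track of $\sigma$ is not live during them.

In both cases, Lemma 3.2 shows that $\sigma$ is not violated in the $\tau+1$ iterations after $k''$. This contradicts $k\le k''+\tau+1$ and completes the induction.

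A gate holds nothing when it starts waiting, and waiting gates hold nothing at the start of a phase. This gives the claim about breakdowns. Finally, there are at least $B^n$ phases, each containing $h$ delay stages. □

### 3.5 Lower bounds for specific rules

Fix $\varepsilon\in(0,1)$, along with $\kappa$, $t_{\min}$ and the stopping tolerance. Each lower bound below asserts the existence of a binary instance with $m$ subproblems, together with an initial center. The bound then holds for all stepsizes $t_k\ge t_{\min}$ and all bundle management with memory at most $\tau\le(1-\varepsilon)m$. The constants $\alpha>0$ and $s_0$, and the meaning of "large $m$", depend only on $\varepsilon$.

We always take

$$h=\lceil2/\varepsilon\rceil+1,\qquad D=\Big\lceil\frac{(1-\varepsilon)m+1}{h-1}\Big\rceil .$$

Then $(h-1)D\ge\tau+1$ and

$$(1-\varepsilon)m\le hD\le(1-\varepsilon/2)m+h+2.$$

For large $m$, the delay gates therefore use at most $(1-\varepsilon/3)m$ inequalities. The construction fits into $m$ subproblems provided that

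$$\big((2B+1)n+2h\big)(2Q+1)\le\varepsilon m/3.\tag{10}$$

The *standard numbering* lists the dummies first and then the inequalities of the gates in reverse gate order. By Lemma 3.1(a), it places every major violation before every minor one.

**Theorem 3.6.** *Let $s_0\le s\le m$.*

*(a) There are an instance and a selection rule, skipping at most $s$ subproblems per iteration, for which the method takes at least $(2m/s)^{\alpha s}$ consecutive null steps.*

*(b) Consider the rule that solves subproblems $1,\dots,m-s$ together and then the others one at a time, in order. On some instance it takes at least $(1-\varepsilon)m\,2^{\alpha s}$ consecutive null steps.*

*Proof.* Use chains and $Q=1$.

(a) Put

$$s'=\min\{s,\lfloor\varepsilon m/60\rfloor\},\qquad n=s'-1,\qquad B=\Big\lfloor\frac{\varepsilon m}{30s'}\Big\rfloor\ge2.$$

The left side of (10) is at most $9Bn+6h\le0.3\,\varepsilon m+6h$, so (10) holds for large $m$.

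Let the first batch consist of all subproblems except the minor violations. This rule, which is tailored to the instance, skips at most $n+1\le s$ subproblems and makes no catches. Proposition 3.5 gives at least $B^n$ null steps.

For large $s_0$ we have $n\ge\varepsilon s/120$. Moreover, $2m/s\le60(B+1)/\varepsilon\le B^{C}$ for a constant $C=C(\varepsilon)$. The bound follows.

(b) Take $B=2$, the standard numbering, and

$$n=\big\lfloor(\min\{s,\varepsilon m/3\}-6h)/15\big\rfloor .$$

Then (10) holds, and $n\ge\alpha s$ for suitable $\alpha$ and $s_0$. All $15n+6h$ control inequalities are among the last $s$ subproblems. The rule thus reaches a major violation before any minor one, and makes no catches. Apply Proposition 3.5. □

**Corollary 3.7.** *Suppose the memory is $\tau$, where $\varepsilon m\le\tau\le(1-\varepsilon)m$, and the stepsize is constant. Let $s_0\le s\le m$. Over all binary instances and all rules skipping at most $s$ subproblems per iteration, the maximum number of consecutive null steps is*

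$$(2m/s)^{\Theta(s)} .$$

*If the skipped subproblems must lie in one set of size $s$, the maximum is $2^{\Theta(s+\log m)}$.*

*Proof.* The lower bounds are those of Theorem 3.6. Proposition 2.2(a) with $\rho=\tau+2$ gives $N<(\tau+2)(2em/s)^{s+1/\varepsilon}$, and $\tau+2\le2m\le(2m/s)^s$. Proposition 2.2(b) gives $N\le3^sm^{O(1)}$. □

**Theorem 3.8.** *Let $m$ be large.*

*(a) For each of fixed, greedy and cyclic order, there is an instance on which the method takes at least $2^{\alpha m}$ consecutive null steps.*

*(b) For random order, there is an instance on which it takes at least $2^{\alpha\sqrt{m\ln m}}$ consecutive null steps with probability at least $1-1/m$.*

*Proof.* Use fans and $B=2$.

(a) Take $Q=4h+6$ and the largest $n$ satisfying (10), so that $n\ge\alpha m$. Use the standard numbering, with $\sigma_{r,j+1}$ immediately before $\sigma_{r,j}$ on every track.

Fixed order reaches a major violation before any minor one. Greedy order starts with a major violation. Neither makes a catch.

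Now consider cyclic order. Each nonclosing inequality of the current gate that is not held remains violated until its subproblem is solved. All of them are therefore held after at most $m$ oracle calls, and the closing inequality is reached within another $m$ calls. Hence a phase contains at most $(4h+4)m$ calls.

Successive catches on one track are at least $m-1$ calls apart. A breakdown thus needs at least $(4h+5)(m-1)+1$ calls in one phase, which is impossible when $m>4h+4$. Apply Proposition 3.5.

(b) Take

$$Q=\Big\lceil\tfrac14\sqrt{\varepsilon m/\ln m}\Big\rceil,\qquad n=\big\lfloor\tfrac14Q\log_2m\big\rfloor .$$

The left side of (10) is $(1+o(1))\,5\varepsilon m/(32\ln2)$, so (10) holds for large $m$.

In an iteration with $M$ major violations, a given waiting gate has a catch with conditional probability $1/(M+1)$. Within a stage, $M$ drops by one per iteration until the nonclosing inequalities are exhausted. One last iteration with $M=1$ follows. For one gate and one phase, the conditional probabilities therefore sum to at most

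$$\mu:=(2h+2)(1+\ln m).$$

Let $X$ count these catches so far, and let $Y$ be the sum of their conditional probabilities so far. For $u\ge1$, the process $u^Xe^{-(u-1)Y}$ is a supermartingale. Taking $u=Q/\mu$ gives, for large $m$,

$$\Pr[X\ge Q]\le(e\mu/Q)^Q\le m^{-Q/3}.$$

There are at most $m\,2^{n+2}\le4m^{1+Q/4}$ pairs of a gate and a phase. A breakdown thus has probability at most $4m^{1-Q/12}\le1/m$. Since $n\ge\alpha\sqrt{m\ln m}$, Proposition 3.5 completes the proof. □

### 3.6 Rules with limited state

A serial rule is an *$S$-bit rule* if it works as follows. It passes a state with at most $2^S$ possible values from each iteration to the next. In iteration $k$, each choice of subproblem, and also the outgoing state, may be any function of:

- the incoming state, the counter $k$, the point $x_k$ and the value $\delta_k$;
- the oracle answers and model errors of the subproblems already solved in that iteration;
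- a random seed of unlimited size, independent of the instance.

The rule has no other access to the stored cuts. Every sequence of orders chosen in advance, whether deterministic or random, needs no state. Cyclic order needs $\lceil\log_2m\rceil$ bits.

**Theorem 3.9.** *Let $m$ be large and $1\le S\le m/\ln m$. For every $S$-bit rule there is an instance on which, with probability at least $1-1/m$, the number of consecutive null steps is at least*

$$2^{\,\alpha\min\{\sqrt{m/S},\ (m/\ln m)^{1/3}\}} .$$

*This is superpolynomial in $m$ whenever $S=o(m/\log^2m)$.*

*Proof.* Use fans and $B=2$, and put

$$n=\big\lfloor\alpha\min\{\sqrt{m/S},(m/\ln m)^{1/3}\}\big\rfloor,\qquad p=\big\lceil\sqrt{m(S+8n\ln m)}\,\big\rceil,\qquad Q=(4h+4)p+1 .$$

For large $m$ we have $n\ge1$. Since

$$n^2m(S+8n\ln m)\le(\alpha^2+8\alpha^3)m^2,$$

condition (10) holds if $\alpha$ is small enough. A phase has at most $2h+2$ stages, so a breakdown requires at least $2p+1$ catches for one gate in one stage.

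Fix the seed, and number the $m$ inequalities uniformly at random. We show that such a stage is unlikely.

A *start record* consists of an iteration number, an incoming state, a stage, and the lengths of the segments held by the waiting and current control gates. At the start of a stage, each of these gates holds only an initial segment of its live track, and a current delay gate holds nothing. The record therefore determines the configuration.

For large $m$ there are at most $m2^n$ stages, each lasting at most $m$ iterations. There are at most $m^{n+1}$ choices of segment lengths. The number of pairs of a start record and a waiting gate is thus at most

$$(m^22^n)\cdot2^S\cdot(m2^n)\cdot m^{n+1}\cdot m\ \le\ 2^Sm^{7n}.\tag{11}$$

Fix one such pair. Whether or not the actual run reaches this record, simulate the stage from it using the transitions of Section 3.4, until the stage ends or a breakdown occurs. List the inequalities in the order in which their subproblems are first solved in the simulation. Then append the remaining inequalities in order of their numbers.

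With the record and seed fixed, the next number chosen depends only on the inequalities already listed. Given those, the inequality behind a new number is uniform among the unlisted ones. Hence the list is a uniformly random permutation.

Suppose the chosen gate has at least $2p+1$ catches in the simulation. Let $F$ be the $p$ inequalities that follow its initially held segment. Let $H$ be the nonclosing inequalities of the current gate that are not initially held. Both sets are determined by the fixed pair.

All of $F$ has been listed by the iteration of the $p$th catch. At least $p+1$ further iterations follow in the stage, and at least $p$ of them add a member of $H$. A member of $H$ is added the first time its subproblem is solved in the stage. Consequently, the last $p$ members of $F\cup H$ in the list all belong to $H$. Since $|H|+p\le m$, this event has probability at most

$$\Big(\frac{|H|}{|H|+p}\Big)^p\le\Big(1-\frac pm\Big)^p\le e^{-p^2/m}\le e^{-S}m^{-8n}.$$

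By (11), the probability of a breakdown is at most $m^{-n}\le1/m$.

This holds for every seed. Hence there is one numbering for which the probability of a breakdown, over the seed, is at most $1/m$. Without a breakdown, Proposition 3.5 gives at least $hD\,2^n\ge2^{n+1}$ null steps. □

## 4 Conclusions

On binary instances, with exact oracles, a constant stepsize and $\varepsilon m\le\tau\le(1-\varepsilon)m$, either economy in [5] is safe on its own. Abandonment without deletion allows at most $m$ consecutive null steps, and deletion without abandonment allows polynomially many. Together they allow exponentially many, and Corollary 3.7 gives the order of the exponent in terms of the number of subproblems skipped.

Changing the order of evaluation within the classes studied here does not restore a polynomial bound. A simple safeguard does. By Proposition 2.2(a), it suffices in this setting to solve all subproblems at every $j$th trial point, for any fixed $j$.

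These are worst-case results on badly scaled data, and they do not conflict with good performance in practice. Two questions remain open. The first is whether some serial rule with unrestricted access to the run's history is polynomial when $\tau=m/2$. The second is whether the same separation holds when $K$ is the nonanticipativity subspace of a stochastic program.
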